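\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}

\title{Growth of linear regions in ReLU networks with matrix-normal weights: single nodes, pairs and triples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Anti-correlating the Gaussian weights that reach a node gives a deep ReLU network a chaotic phase. We ask how much further correlations can go. For zero-mean Gaussian weights with an arbitrary Kronecker (matrix-normal) covariance and zero biases, we find the order of the largest factor by which the expected number of linear regions along a segment can grow per layer. At width $N$, it is of order $1$ if the nodes are independent, $\sqrt N$ if they may be correlated in pairs, and $N$ if they may be correlated in triples. The last order is the maximum over all networks, random or not. Explicit initializations attain the orders $\sqrt N$ and $N$ with high probability, up to depth $e^{c\sqrt N}$. For independent nodes and $N\ge16$, no covariance raises the typical angular expansion per layer above $1.236$, which is about $2\%$ more than anti-correlation gives in wide networks. The growth factor of the expected number of regions can nevertheless be raised from $1.211$ to nearly $4/3$, and it never exceeds $1.68$.
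\end{abstract}

\section{Introduction}

A network with the Rectified Linear Unit (ReLU), $\phi(x)=\max(0,x)$, computes a piecewise linear function, and the number of linear regions is a standard measure of its expressivity. At width $N$ and depth $L$, this number is at most $(N+1)^{dL}$ on a $d$-dimensional convex set of inputs \cite{Raghu,Serra}. Carefully designed weights, which fold the input space repeatedly, reach this bound up to a constant factor per layer when $d$ is fixed \cite{Montufar,Telgarsky}.

Standard random initializations fall far short of this. With He initialization \cite{He}, the expected number of regions along a curve is at most proportional to the number of nodes \cite{HaninRolnick,Goujon}. Ref.~\cite{Kogan} computed its leading term at infinite width, and Ref.~\cite{Ozkan} recently derived it from an exact conditional formula at finite width. These results assume independent weights or control of the gradients.

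Correlations between the weights change the picture. Singh and Sreejith \cite{Singh}, using a covariance from Ref.~\cite{LiSaad}, showed that anti-correlated incoming weights give ReLU networks a chaotic phase. They proposed Anti-Correlated Initialization (ACI) on this basis. In their mean-field theory, a small angle between two signals grows per layer by a factor of at most
\[
\kappa=\sqrt{\pi/(\pi-1)}=1.211\ldots,
\]
a constant also known from batch normalization \cite{Yang,Luther}. Their covariances form a one-parameter family up to scale, and different nodes are independent. Nodes have been coupled in pairs before, but with the opposite aim of making the initial network linear \cite{Balduzzi,Burkholz}. We know of no earlier bound that holds uniformly over covariances.

In this article we optimize over all zero-mean Gaussian weight matrices whose covariance is a Kronecker product. The answer depends on how many nodes may be correlated with each other. With zero biases, the best growth factor per layer of the expected number of regions along a segment is $\Theta(1)$ for independent nodes, $\Theta(\sqrt N)$ for pairs, and $\Theta(N)$ for triples or larger groups. The upper bounds hold at every width and depth, need no bound on the condition number, and extend to Gaussian biases that share the correlations of the nodes. The lower bounds for pairs and triples come from two explicit bias-free schemes, which we call step and spike initialization. For fixed $d$ and depth up to $e^{c\sqrt N}$, spike initialization gives $(c_dN)^{dL}$ regions with high probability, which is the order of the designed networks.

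For independent nodes we also estimate the constants. ACI is optimal to within about $2\%$ for the typical growth of angles. It is not optimal for the expected number of regions: a covariance with geometrically decreasing scales already beats $\kappa$ at width six, and its growth factor approaches at least $4/3$.

Section~\ref{sec:analysis} sets up the model and states the upper bounds and the results for independent nodes. Section~\ref{sec:schemes} defines the two initializations, and Section~\ref{sec:discussion} discusses what remains open. Complete derivations are given in the appendices.

\section{Finite-width analysis of signal propagation with correlated weights}
\label{sec:analysis}

An input $s^0=x$ passes through $L$ layers of $N\ge 2$ nodes according to
\[
h^l=W^ls^{l-1}+b^l,\qquad s^l=\phi(h^l).
\]
The matrices $W^l$ and vectors $b^l$ are independent zero-mean Gaussians with
\begin{equation}\label{eq:model}
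\E\,W^l_{ij}W^l_{i'j'}=B_{ii'}A_{jj'},\qquad \E\,b^l_ib^l_{i'}=\sigma_b^2B_{ii'}.
\end{equation}
The matrix $A$ correlates the weights that reach one node. It is any positive definite matrix, and it is replaced by the identity $\I$ in the first layer. The matrix $B$ correlates different nodes. It is positive semidefinite with positive diagonal. We say that the \emph{group size} is $m$ if $B$ is block diagonal with blocks of size at most $m$. ACI has $B=\I$, $\sigma_b=0$, and
\begin{equation}\label{eq:aci}
A\propto\I-\frac{k}{1+k}\frac{\mathbf 1\mathbf 1^\top}{N},\qquad k>0 .
\end{equation}

The inputs range over a $d$-dimensional simplex $\Delta$ with linearly independent vertices. Let $\theta$ be the $d$-volume of its radial projection to the unit sphere. For $d=1$, $\Delta$ is a segment and $\theta<\pi$ is the angle between its ends. The number of linear regions $R_L$ is the least number of convex polytopes into which $\Delta$ can be divided so that $s^L$ is affine on each. Since $N$ hyperplanes cut a polytope into at most $\sum_{i\le d}\binom Ni\le(N+1)^d$ parts,
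\begin{equation}\label{eq:trivial}
R_L\le(N+1)^{dL}.
\end{equation}

One random variable describes the action of a layer on angles. Let $g,g'$ be independent standard Gaussian vectors, and put
\[
X=\phi(B^{1/2}g),\qquad Y=DB^{1/2}g',\qquad
\xi=\frac{|A^{1/2}X\wedge A^{1/2}Y|}{|A^{1/2}X|^2}.
\]
Here $D$ is diagonal, with $D_i=1$ if node $i$ is active ($X_i>0$) and $D_i=0$ otherwise. The norm of a wedge product is the volume of the parallelepiped spanned by its factors, and $\xi=0$ if $X=0$. We define the \emph{growth factor} and the \emph{Lyapunov exponent} by
\[
\rho=\E\,\xi,\qquad \lambda=\E[\log\xi\mid\xi>0].
\]

\begin{lemma}\label{lem:map}
Let $\sigma_b=0$ and $d=1$. At a fixed input, the angular speed of $A^{1/2}s^L$ is distributed as that of the input times a product of $L$ independent copies of $\xi$. Moreover,
\[
\frac\theta\pi\,\rho^L\le\E R_L\le1+\frac{\theta N}{\pi}\sum_{l=0}^{L-1}\rho^l .
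\]
\end{lemma}

Thus $(\E R_L)^{1/L}\to\max(1,\rho)$ as $L\to\infty$, and Equation~\ref{eq:trivial} gives $\rho\le N+1$. The typical expansion per layer of an infinitesimal angle, given that it has not collapsed to zero, is $e^\lambda$. The lemma rests on the classical relation between zeros and spherical length \cite{Edelman}, whose conditional form for ReLU layers appears in Ref.~\cite{Ozkan}. Appendix~\ref{app:map} proves it. It also checks that for Equation~\ref{eq:aci}, as $N\to\infty$, both $\rho$ and $e^\lambda$ tend to the mean-field value
\[
\kappa_k=\Big(1-\frac{k}{1+k}\frac1\pi\Big)^{-1/2},
\]
which increases to $\kappa$ as $k\to\infty$.

\paragraph{ReLU networks with independent or paired nodes}
The variable $\xi$ can be very large when $A$ is nearly singular. Its mean is nevertheless bounded uniformly in $A$.

\begin{theorem}\label{thm:upper}
Put $Z_1=\sqrt{\pi/2+5/4}<1.68$ and $Z_2=7\sqrt N+6$. If the group size is $m\in\{1,2\}$, then $\rho\le Z_m$ for all $A$ and $B$. Along a segment, at every depth,
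\[
\E R_L\le1+N\sum_{l=0}^{L-1}Z_m^l\quad\text{if }\sigma_b=0,\qquad
\E R_L\le1+N\sum_{l=0}^{L-1}(Z_m+2)^l\quad\text{if }\sigma_b>0 .
\]
\end{theorem}

The proof (Appendix~\ref{app:upper}) bounds $\rho$ by the Gaussian surface area of the level sets of a weighted sum of ReLUs, and controls this area by integration by parts. The link between surface area and zeros on a random circle is used in Ref.~\cite{Kane}. The bound for pairs borrows the argument that a monotone Boolean function of $N$ bits has total influence at most $\sqrt N$ \cite{ODonnell}.

\paragraph{Comparison with anti-correlated weights}
For independent nodes, whether ACI can be improved appreciably depends on which rate is measured.

\begin{theorem}\label{thm:single}
Let the group size be $1$.
\begin{enumerate}
\item[(a)] If $N\ge16$, then $e^\lambda<1.236$ for every $A$.
\item[(b)] Let $B=\I$ and $A=ww^\top+\epsilon^{2N+2}\I$, where $w_i=(-\epsilon)^i$. Then
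\[
\liminf_{\epsilon\downarrow0}\rho\ \ge\ \sum_{j=2}^N\frac{\lfloor j/2\rfloor}{2^{j-1}} .
\]
The sum equals $39/32>\kappa$ at $N=6$ and increases to $4/3$ as $N\to\infty$.
\end{enumerate}
\end{theorem}

In part (b), the sign of $w\cdot X$ is decided by the parity of the first active node, as in the alternating decision list of Ref.~\cite{Beigel}. Each change of this sign turns the signal through almost half a circle. A few nodes control the whole layer, so the self-averaging behind mean-field theory fails. Both parts are proved in Appendix~\ref{app:single}.

\section{Step and spike initializations}
\label{sec:schemes}

The difference of two nearly parallel ReLUs contains a steep step, and the second difference of three is a narrow spike. If these features have width about $1/N$, a typical input lies on a few of their slopes, which have size about $N$. The steps also contribute a vector of length about $\sqrt N$ away from their slopes, whereas the spikes vanish there. This suggests angular expansions of $\sqrt N$ and $N$. We use a range of widths, so that an input is very unlikely to miss all the slopes.

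Let $m\in\{2,3\}$, $n=\lfloor N/m\rfloor\ge1$, and $\epsilon_j=\min(1,n/j^2)$ for $1\le j\le n$. Take independent standard Gaussians $y_j,z_j$. The $j$th block of $B$ is the covariance of the first $m$ entries of
\[
(y_j+\epsilon_jz_j,\ \ y_j-\epsilon_jz_j,\ \ y_j).
\]
Any remaining nodes are independent with unit variance. Write $s_{j,1},\dots,s_{j,m}$ for the activations in group $j$, and define $A$ by
\begin{equation}\label{eq:scheme}
s^\top As=\sum_{j=1}^n\frac{j^2}{n^2}f_j(s)^2+\frac{|s|^2}N,\qquad
f_j(s)=\begin{cases}(s_{j,1}-s_{j,2})/\epsilon_j,&m=2,\\
(s_{j,1}+s_{j,2}-2s_{j,3})/\epsilon_j,&m=3.\end{cases}
\end{equation}
We set $\sigma_b=0$, and call the result \emph{step initialization} for $m=2$ and \emph{spike initialization} for $m=3$. Dividing $A$ by $\E X^\top AX$ keeps the mean squared length of the signal constant in depth and does not affect $R_L$. Appendix~\ref{app:code} gives code for the weights.

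\begin{theorem}\label{thm:lower}
For every $d\ge1$ and $\delta\in(0,1)$ there is $c=c(d,\delta)>0$ such that step initialization ($m=2$) and spike initialization ($m=3$) satisfy
\[
R_L\ \ge\ \frac{\theta}{|S^d|}\Big(c\,n^{d(m-1)/2}\Big)^L
\]
with probability at least $1-2\delta^L-2^{d+2}Le^{-\sqrt n/8}$. Here $|S^d|$ is the volume of the unit $d$-sphere. Furthermore, $\rho\ge c'n^{(m-1)/2}$ for an absolute constant $c'>0$ and all large $n$.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. For spike initialization and fixed $d$, the bound matches Equation~\ref{eq:trivial} up to a constant factor per layer. Together, the three theorems give our main conclusion, which Table~\ref{table} summarizes.

\begin{corollary}
In the model of Equation~\ref{eq:model}, the supremum of $\rho$ over all $A$ and all $B$ of group size $m$ is, as $N\to\infty$,
\[
\Theta(1)\ \text{ for }m=1,\qquad\Theta(\sqrt N)\ \text{ for }m=2,\qquad\Theta(N)\ \text{ for }m\ge3 .
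\]
\end{corollary}

\begin{table}[h]
\caption{Growth factor per layer of the expected number of regions along a segment, for wide networks with zero biases.}
\label{table}
\centering
\begin{tabular}{lccc}
\toprule
Initialization & Group size & Growth factor & Upper bound for this group size\\
\midrule
He & 1 & $1$ & $1.68$\\
ACI, $k\to\infty$ & 1 & $1.211$ & $1.68$\\
Theorem~\ref{thm:single}(b) & 1 & at least $4/3-o(1)$ & $1.68$\\
Step & 2 & $\Theta(\sqrt N)$ & $7\sqrt N+6$\\
Spike & 3 & $\Theta(N)$ & $N+1$\\
\bottomrule
\end{tabular}
\end{table}

\section{Discussion and Conclusion}
\label{sec:discussion}

Among zero-mean Gaussian initializations with independent nodes and a common covariance, ACI leaves little room for improvement. No choice of covariance makes the growth factor increase without bound with the width. Correlations between nodes do so, and groups of three already give the largest possible order.

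We have not determined the exact constants for independent nodes. In wide networks, the best $e^\lambda$ lies between $1.211$ and $1.236$, and the best $\rho$ lies between $4/3$ and $1.68$. We conjecture that $\kappa$ and $4/3$ are the true values. Theorem~\ref{thm:upper} concerns segments, so the optimality of step initialization for $d\ge2$ is open. Our model also excludes covariances that are not Kronecker products, as well as the asymmetric, non-Gaussian schemes of Refs.~\cite{Lu,Singh}. Finally, all our results concern the network at initialization. Step and spike initialization are extremely sensitive to the input, and we make no claim that they train well.

{\small
\begin{thebibliography}{99}
\bibitem{Raghu} M.~Raghu, B.~Poole, J.~Kleinberg, S.~Ganguli, J.~Sohl-Dickstein. On the expressive power of deep neural networks. ICML, 2017.
\bibitem{Serra} T.~Serra, C.~Tjandraatmadja, S.~Ramalingam. Bounding and counting linear regions of deep neural networks. ICML, 2018.
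\bibitem{Montufar} G.~Mont\'ufar, R.~Pascanu, K.~Cho, Y.~Bengio. On the number of linear regions of deep neural networks. NeurIPS, 2014.
\bibitem{Telgarsky} M.~Telgarsky. Benefits of depth in neural networks. COLT, 2016.
\bibitem{He} K.~He, X.~Zhang, S.~Ren, J.~Sun. Delving deep into rectifiers. ICCV, 2015.
\bibitem{HaninRolnick} B.~Hanin, D.~Rolnick. Complexity of linear regions in deep networks. ICML, 2019.
\bibitem{Goujon} A.~Goujon, A.~Etemadi, M.~Unser. On the number of regions of piecewise linear neural networks. arXiv:2206.08615.
\bibitem{Kogan} J.~Kogan, H.~Jananthan, J.~Kepner. Complexity of one-dimensional ReLU DNNs. arXiv:2512.08091.
\bibitem{Ozkan} R.~\"Ozkan, C.~Hirsch. Affine geometry of Gaussian ReLU networks via conditional Kac--Rice formulas. arXiv:2609.32695.
\bibitem{Singh} D.~Singh, G.~J.~Sreejith. Initializing ReLU networks in an expressive subspace of weights. arXiv:2103.12499.
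\bibitem{LiSaad} B.~Li, D.~Saad. Exploring the function space of deep-learning machines. Phys.\ Rev.\ Lett.\ 120, 2018.
\bibitem{Yang} G.~Yang, J.~Pennington, V.~Rao, J.~Sohl-Dickstein, S.~Schoenholz. A mean field theory of batch normalization. ICLR, 2019.
\bibitem{Luther} K.~Luther, H.~S.~Seung. Sample variance decay in randomly initialized ReLU networks. arXiv:1902.04942.
\bibitem{Balduzzi} D.~Balduzzi et al. The shattered gradients problem. ICML, 2017.
\bibitem{Burkholz} R.~Burkholz, A.~Dubatovka. Initialization of ReLUs for dynamical isometry. NeurIPS, 2019.
\bibitem{Edelman} A.~Edelman, E.~Kostlan. How many zeros of a random polynomial are real? Bull.\ Amer.\ Math.\ Soc.\ 32, 1995.
\bibitem{Kane} D.~M.~Kane. The Gaussian surface area and noise sensitivity of degree-$d$ polynomial threshold functions. Comput.\ Complexity 20, 2011.
\bibitem{ODonnell} R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
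\bibitem{Beigel} R.~Beigel. Perceptrons, PP, and the polynomial hierarchy. Comput.\ Complexity 4, 1994.
\bibitem{Lu} L.~Lu, Y.~Shin, Y.~Su, G.~E.~Karniadakis. Dying ReLU and initialization: theory and numerical examples. Commun.\ Comput.\ Phys.\ 28, 2020.
\bibitem{Bobkov} S.~G.~Bobkov, G.~P.~Chistyakov. Bounds on the maximum of the density for sums of independent random variables. J.\ Math.\ Sci.\ 199, 2014.
\bibitem{Kogler} C.~Kogler, T.~Schwarz, S.~Kittle. Optimal initialization in depth: Lyapunov initialization and limit theorems for deep leaky ReLU networks. arXiv:2602.10949.
\end{thebibliography}
}

\appendix

\section{Derivation of the angle and volume maps}
\label{app:map}

Let $\sigma_b=0$, $v^0=x$ and $v^l=A^{1/2}s^l$. Then $h^l=B^{1/2}G^lv^{l-1}$, where the matrices $G^l$ have independent standard Gaussian entries. We treat every $d<N$. The Jacobian of $x\mapsto v^l/|v^l|$ on $\Delta$ is
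\[
\omega_l(x)=\frac{|v^l\wedge\partial_1v^l\wedge\dots\wedge\partial_dv^l|}{|v^l|^{d+1}},
\]
with $\omega_l=0$ where $v^l=0$. Put $\ell_l=\int_\Delta\omega_l$, so that $\ell_0=\theta$. For $d=1$, these are the angular speed and the angular length.

\subsection{Propagation through one layer}

Fix an interior point $x$ and condition on the first $l-1$ layers. If $v^{l-1}(x)\ne0$, then almost surely no $h^l_i(x)$ vanishes. Near $x$ we then have $v^l=Pv^{l-1}$ with $P=A^{1/2}DB^{1/2}G^l$, where $D$ marks the active nodes. If $v^l(x)=0$, then $D=0$ and all later layers vanish near $x$. In particular, $\omega_{l-1}(x)=0$ implies $\omega_l(x)=0$.

If $\omega_{l-1}(x)>0$, choose an orthonormal basis $e_0,\dots,e_d$ of the span of $v^{l-1}$ and its derivatives, with $e_0=v^{l-1}/|v^{l-1}|$. Then
\[
\omega_l/\omega_{l-1}=|Pe_0\wedge\dots\wedge Pe_d|/|Pe_0|^{d+1}.
\]
The vectors $G^le_i$ are independent standard Gaussians, whatever the earlier layers are. Hence $\omega_L(x)/\omega_0(x)$ is distributed as a product of $L$ independent copies of
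\begin{equation}\label{eq:xid}
\xi_d=\frac{|A^{1/2}X\wedge A^{1/2}Y^1\wedge\dots\wedge A^{1/2}Y^d|}{|A^{1/2}X|^{d+1}},
\end{equation}
where $Y^1,\dots,Y^d$ are independent copies of $Y$ given $g$. For $d=1$ we have $\xi_1=\xi$, and so $\E\ell_l=\theta\rho^l$.

\subsection{Counting regions}

On a polytope where $v^L$ is affine, the wedge product in $\omega_L$ is constant. If it is non-zero, then $v^L/|v^L|$ maps the polytope injectively into half of a great $d$-sphere. Therefore
\begin{equation}\label{eq:vol}
R_L\ge2\ell_L/|S^d| .
\end{equation}
For $d=1$, taking expectations gives the lower bound of Lemma~\ref{lem:map}.

For the upper bound we use Crofton's formula in its simplest form. If an affine path $v$ does not pass through the origin and $\gamma$ is a standard Gaussian vector, then $\gamma\cdot v$ changes sign with probability equal to the angular length of $v$ divided by $\pi$. This remains true if $v$ vanishes identically or at an endpoint, since both quantities are then zero. No other case occurs for the pieces of $v^l$, because $0\notin\Delta$ and $s^l\ge0$ for $l\geq 1$. Each node of layer $l+1$ thus creates, on average, at most $\E\ell_l/\pi$ new breakpoints. Summing over nodes and layers proves Lemma~\ref{lem:map}.

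\subsection{The anti-correlated case}

Let $B=\I$, and let $A$ be the matrix in Equation~\ref{eq:aci} divided by $N$, with $k\ge0$ fixed. The law of large numbers gives
\[
X^\top AX\to\tfrac12\kappa_k^{-2},\qquad Y^\top AY\to\tfrac12,\qquad X^\top AY\to0,
\]
so $\xi\to\kappa_k$ in probability. The condition number of $A$ is $1+k$, so $\xi$ is within a factor $1+k$ of its value for $A=\I$. Given $r\ge2$ active nodes, the square of that value is a ratio $\chi^2_{r-1}/\chi^2_r$ of independent chi-square variables. Hence $\E\xi^{3/2}$ and $\E[\log^2\xi;\xi>0]$ are bounded in $N$. By uniform integrability, $\rho$ and $e^\lambda$ tend to $\kappa_k$.

\section{Derivation of the upper bounds}
\label{app:upper}

Let $\varphi_\sigma$ be the density of $\mathcal N(0,\sigma^2)$. For $w\in\R^N$ write $F(g)=w\cdot\phi(B^{1/2}g)$, and define
\[
Z(B)=\sup_{w,K}\ \sqrt{2\pi}\,\E\big[\,|\nabla F|\,K'(F)\big].
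\]
Here $K$ ranges over non-decreasing $C^1$ functions with bounded derivative and $|K|\le\frac12$. In particular $\int K'\le1$.

We first show that $\rho\le Z(B)$. Fix $X\ne0$ and $Y$, and draw $w\sim\mathcal N(0,A)$. The density of $w\cdot X$ at zero is $(2\pi)^{-1/2}|A^{1/2}X|^{-1}$. Given $w\cdot X=0$, the variable $w\cdot Y$ is a zero-mean Gaussian with standard deviation $\xi|A^{1/2}X|$. Hence
\[
\xi=\pi\lim_{\sigma\to0}\E_w\big[\,|w\cdot Y|\,\varphi_\sigma(w\cdot X)\big],
\]
and both sides vanish if $X=0$. Now $w\cdot X=F$ and $\E_{g'}|w\cdot Y|=\sqrt{2/\pi}\,|\nabla F|$. Fatou's lemma gives $\rho\le Z(B)$.

By Lemma~\ref{lem:map}, it remains to prove $Z(B)\le Z_m$ and to treat the biases.

\subsection{Independent nodes}

Absorb the diagonal matrix $B^{1/2}$ into $w$ and discard the indices with $w_i=0$, so that $F=\sum_iw_i\phi(g_i)$. Put
\[
V=\sum_iw_i^2D_i,\qquad a_i=\Big(w_i^2+\sum_{j\ne i}w_j^2D_j\Big)^{-1/2}.
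\]
The factor $a_i$ does not depend on $g_i$, and it equals $V^{-1/2}$ when $D_i=1$. Thus $|\nabla F|=\sqrt V=\sum_iw_ia_i\,\partial_iF$. Gaussian integration by parts gives
\[
\E\big[|\nabla F|K'(F)\big]=\E\Big[K(F)\sum_iw_ia_ig_i\Big]=\E[K(F)M],\qquad M=\sum_iw_ia_i\eta_i .
\]
In the last step we used that $F$ and $a_i$ are functions of $X$, and replaced $g_i$ by
\[
\eta_i=\E[g_i\mid X]=g_iD_i-\sqrt{2/\pi}\,(1-D_i).
\]
Since $\sqrt{2\pi}\,\E[K(F)M]\le(\frac\pi2\E M^2)^{1/2}$, it is enough to show that $\E M^2\le1+\frac5{2\pi}$.

We have $\E\eta_i=0$, $\E\eta_i^2=\frac12+\frac1\pi$ and $\E\eta_iD_i=(2\pi)^{-1/2}$. Since
\[
\sum_iw_i^2\,\E a_i^2=2\,\E\sum_iw_i^2a_i^2D_i\le2,
\]
the diagonal terms of $\E M^2$ add up to at most $1+2/\pi$.

For $i\ne j$, let $\delta_ja_i$ be the value of $a_i$ at $D_j=1$ minus its value at $D_j=0$. It depends on neither $g_i$ nor $g_j$. Integrating over these two coordinates gives
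\[
\E[a_ia_j\eta_i\eta_j]=\frac1{2\pi}\E[\delta_ja_i\,\delta_ia_j]=\frac2\pi\E[D_iD_j\,\delta_ja_i\,\delta_ia_j].
\]
For active nodes put $p_i=w_i^2/V$, so that $\sum p_i=1$. If $i$ and $j$ are both active, then $|\delta_ja_i|=V^{-1/2}\big((1-p_j)^{-1/2}-1\big)$, and therefore
\[
|w_iw_j\,\delta_ja_i\,\delta_ia_j|=\frac{p_ip_j\,r_{ij}}{(1+\sqrt{1-p_i})(1+\sqrt{1-p_j})},\qquad
r_{ij}=\sqrt{\frac{p_ip_j}{(1-p_i)(1-p_j)}} .
\]
Because $p_i+p_j\le1$, the first denominator is at least $2$ and $r_{ij}\le1$. Also $2r_{ij}\le\frac{p_i}{1-p_i}+\frac{p_j}{1-p_j}$. The two bounds on $r_{ij}$ give
\[
\sum_{i\ne j}p_ip_jr_{ij}\le\min\Big(1-\sum_ip_i^2,\ \sum_ip_i^2\Big)\le\frac12 .
\]
The off-diagonal terms thus add up to at most $\frac2\pi\cdot\frac14$. Hence $\E M^2\le1+\frac5{2\pi}$ and $Z(B)\le Z_1$.

\subsection{Paired nodes}

We use the following inequality from Ref.~\cite{Bobkov}. If independent real random variables have densities bounded by $M_1,\dots,M_r$, then the density of their sum is bounded by $\sqrt2\,(\sum_iM_i^{-2})^{-1/2}$.

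Since $|\nabla F|^2=w^\top DBDw$, the joint law of $F$ and $|\nabla F|$ does not depend on how $B$ is factorized. We may therefore write
\[
F=\sum_jF_j(z_j),\qquad F_j(z)=\alpha_j\phi(e_j\cdot z)+\beta_j\phi(e_j'\cdot z),
\]
with independent standard Gaussians $z_j\in\R^2$ and unit vectors $e_j,e_j'$. For an unpaired node, take $\beta_j=0$ and $e_j'\perp e_j$. The lines orthogonal to $e_j$ and $e_j'$ cut the plane into sectors on which $F_j$ is linear. Call a sector \emph{wide} if its opening is at least $\pi/2$, and \emph{narrow} otherwise.

\paragraph{Wide sectors}
Let $u_j=|\nabla F_j(z_j)|$ if $z_j$ lies in a wide sector, and $u_j=0$ otherwise. Condition on the sectors of all the $z_j$. This fixes the vector $u$ and keeps the summands independent. A wide sector has probability at least $1/4$, so a summand with $u_j>0$ has conditional density at most $4/(\sqrt{2\pi}\,u_j)$. If $u\ne0$, the conditional density of $F$ is then at most $4\sqrt2/(\sqrt{2\pi}\,|u|)$. Hence
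\begin{equation}\label{eq:wide}
\sqrt{2\pi}\,\E\big[|u|K'(F)\big]\le4\sqrt2 .
\end{equation}

\paragraph{Narrow sectors}
Let $\mathcal P$ be the set of pairs that have narrow sectors, so that $2|\mathcal P|\le N$. For $j\in\mathcal P$ we choose a unit vector field $U_j$ on the plane such that $U_j\cdot\nabla F_j\ge|\nabla F_j|/\sqrt2$ on both narrow sectors.

If $e_j\cdot e_j'<0$, both nodes are active on one narrow sector and neither is active on the other. Let $U_j$ be the constant unit vector along $\alpha_je_j+\beta_je_j'$, or any constant unit vector if this vanishes.

If $e_j\cdot e_j'>0$, choose coordinates with $e_j,e_j'=(\cos\vartheta,\pm\sin\vartheta)$ and $0<\vartheta<\pi/4$. One narrow sector lies in the upper half-plane and has gradient $\alpha_je_j$. The other lies in the lower half-plane and has gradient $\beta_je_j'$. Take $U_j=(\operatorname{sgn}\alpha_j,0)$ on the upper half-plane and $U_j=(\operatorname{sgn}\beta_j,0)$ on the lower, with $\operatorname{sgn}0=1$.

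In both cases $U_j$ is constant along lines in its own direction, and the variables $U_j\cdot z_j$ are independent standard Gaussians. Integration by parts along those lines gives
\begin{equation}\label{eq:narrow}
\sqrt{2\pi}\,\E\Big[K'(F)\sum_{j\in\mathcal P}U_j\cdot\nabla F_j\Big]
=\sqrt{2\pi}\,\E\Big[K(F)\sum_{j\in\mathcal P}U_j\cdot z_j\Big]\le\sqrt{|\mathcal P|}.
\end{equation}
The quantity $\sqrt2\,(U_j\cdot\nabla F_j+u_j)$ is at least $|\nabla F_j|$ on narrow sectors and non-negative on wide ones. Therefore
\[
|\nabla F|\le|u|+\sqrt2\sum_{j\in\mathcal P}(U_j\cdot\nabla F_j+u_j)
\le(1+\sqrt N)|u|+\sqrt2\sum_{j\in\mathcal P}U_j\cdot\nabla F_j .
\]
Equations~\ref{eq:wide} and \ref{eq:narrow} now give $Z(B)\le4\sqrt2\,(1+\sqrt N)+\sqrt N\le Z_2$.

\subsection{Non-zero biases}

Let $\sigma_b>0$, keep the definition of $v^l$, and parameterize the segment by $t$. Now $h^{l+1}=B^{1/2}G^{l+1}(v^l,\sigma_b)$, where $G^{l+1}$ has one more column. For $\sigma>0$, let $\ell_l(\sigma)$ be the angular length of the path $(v^l,\sigma)$, and put $\Lambda_l=\sup_{\sigma>0}\E\ell_l(\sigma)$. Then $\Lambda_0\le\pi$, and Crofton's formula gives $\E R_L\le1+\frac N\pi\sum_{l<L}\Lambda_l$. It suffices to show that $\Lambda_{l+1}\le(Z(B)+2)\Lambda_l$.

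Apply Crofton's formula to $(v^{l+1},\sigma)$ and integrate over the last Gaussian coordinate. This gives
\[
\ell_{l+1}(\sigma)=\pi\,\E_w\int|\dot f|\,\varphi_\sigma(f)\,dt,\qquad f=w\cdot s^{l+1},\quad w\sim\mathcal N(0,A).
\]
Condition on $w$ and the first $l$ layers. Let $r(t)$ and $\omega(t)$ be the norm and the angular speed of $(v^l,\sigma_b)$. At almost every $t$, the pair $(f,\dot f)$ has the law of
\[
(rF,\ \dot rF+r\omega\,\nabla F\cdot g'),
\]
where $g,g'$ are independent of the conditioning. By Fubini's theorem, we may use the same $g,g'$ for all $t$ when computing the expectation. We bound the two terms of $\dot f$ separately.

The second term contributes $\sqrt{2\pi}\,\omega\,\E[|\nabla F|\,r\varphi_\sigma(rF)]\le Z(B)\,\omega$ at each $t$. Its total is at most $Z(B)\Lambda_l$.

For the first term, fix $F\ne0$ and put $y=r|F|/\sigma$. The contribution is
\[
\pi\int|\dot y|\,\varphi_1(y)\,dt\le2\int\Big|\frac d{dt}\arctan y\Big|\,dt,
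\]
because $\pi(1+y^2)\varphi_1(y)\le2\pi\varphi_1(1)<2$. Now $\arctan y$ is the angle between $(v^l,\sigma_b,\sigma/|F|)$ and the last coordinate axis. Its total variation is at most the angular length of that path, which is $\ell_l\big(\sqrt{\sigma_b^2+\sigma^2/F^2}\big)$. Since $F$ is independent of the first $l$ layers, the total is at most $2\Lambda_l$. This completes the proof of Theorem~\ref{thm:upper}.

\section{Derivation of the constants for independent nodes}
\label{app:single}

A diagonal $B$ can be absorbed into $A$, so we take $B=\I$.

\subsection{A one-dimensional estimate}

The characteristic functions of $Y_i$ and $X_i$ are, respectively,
\[
\Psi(t)=\tfrac12\big(1+e^{-t^2/2}\big),\qquad \Phi(t)=\Psi(t)+ib(t),\qquad
b(t)=\frac t{\sqrt{2\pi}}\int_0^1e^{-t^2(1-x^2)/2}\,dx .
\]
Write $b^2$ as an integral over the unit square and use polar coordinates. With $u=t^2/2$, this gives
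\begin{equation}\label{eq:modulus}
|\Phi(t)|^2=\frac14+\frac12e^{-u}+\frac1\pi\int_0^{\pi/4}e^{-u(1-\tan^2\vartheta)}\,d\vartheta .
\end{equation}
In particular, $|\Phi|$ decreases on $t\ge0$. Put $\lambda_1=0.2112$ and $a=e^{-2\lambda_1}=0.655\ldots$, and note that $\frac12<a<1-\frac1\pi$.

\begin{lemma}\label{lem:onedim}
For every bounded, non-negative, non-increasing function $G$ on $(0,\infty)$,
\[
\int_0^\infty H(t)G(t)\frac{dt}t\le0,\qquad\text{where } H(t)=|\Phi(t)|-\Psi(\sqrt a\,t).
\]
\end{lemma}

\begin{proof}
The function $H(t)/t$ is absolutely integrable. We show that its integral is negative, and that $H$ is negative near zero and changes sign at most once. Then $\int_0^TH\,dt/t\le0$ for all $T\le\infty$. The lemma follows because $G$ is a mixture of indicators of such intervals.

\emph{The total integral.} For $y=e^{-t^2/2}$ we have $1/\Psi=2/(1+y)\le2-\frac32y+\frac12y^2$. Also $2(|\Phi|-\Psi)\le b^2/\Psi$. Let $\tau=2-x_1^2-x_2^2$, with $x_1,x_2$ independent and uniform on $[0,1]$. Integrating in $t$ first gives $\int_0^\infty b^2y^q\,dt/t=\frac1{2\pi}\E(q+\tau)^{-1}$ for $q\ge0$. Hence
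\[
2\int_0^\infty(|\Phi|-\Psi)\frac{dt}t\le\frac1{2\pi}\Big(2\,\E\frac1\tau-\frac32\,\E\frac1{1+\tau}+\frac12\,\E\frac1{2+\tau}\Big).
\]
In polar coordinates, $\E\tau^{-1}=\int_0^{\pi/4}\log\frac{2\cos^2\vartheta}{\cos2\vartheta}\,d\vartheta$. This is Catalan's constant, which is less than $0.91597$. The variable $\tau\in[0,2]$ has mean $4/3$ and variance $8/45$. With $\mu=q+4/3$,
\[
\E\frac1{q+\tau}=\frac1\mu+\frac1{\mu^2}\,\E\frac{(\tau-4/3)^2}{q+\tau}.
\]
It follows that
\[
\E\frac1{1+\tau}\ge\frac37+\frac9{49}\cdot\frac8{135}>0.43945,\qquad
\E\frac1{2+\tau}\le\frac3{10}+\frac9{100}\cdot\frac4{45}=0.308 .
\]
So $2\int_0^\infty(|\Phi|-\Psi)\,dt/t<1.3268/(2\pi)<\lambda_1$. Frullani's integral gives $\int_0^\infty(\Psi(\sqrt a\,t)-\Psi(t))\,dt/t=\lambda_1/2$. Therefore $\int_0^\infty H\,dt/t<0$.

\emph{The sign.} By Equation~\ref{eq:modulus}, $H(t)$ has the sign of
\[
Q(u)=\int e^{-ur}\,\nu(dr)-\tfrac12e^{-au}-\tfrac14e^{-2au},
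\]
where $\nu$ is a positive measure on $[0,1]$ with mass $3/4$, first moment $1-1/\pi$, and no atom at $a$. We consider $Q$ on the whole real line.

Suppose that $Q$ has four distinct zeros $u_1,\dots,u_4$. Choose a non-zero sum $P(r)=\sum_ic_ie^{-u_ir}$ with $P(a)=P'(a)=P(2a)=0$. A sum of four real exponentials has at most three real zeros, counted with multiplicity. Since $2a>1$, $P$ has a constant non-zero sign on $[0,1]\setminus\{a\}$. This contradicts $\int P\,d\nu=\sum_ic_iQ(u_i)=0$. So $Q$ has at most three zeros.

Now $Q(0)=0$, $Q'(0)=a-1+1/\pi<0$, and $Q(u)\to-\infty$ as $u\to-\infty$. Hence $Q$ has a negative zero, and so at most one positive zero. It is also negative for small $u>0$.
\end{proof}

\subsection{Bound on the Lyapunov exponent}

Let $r$ be the number of active nodes. Almost surely, $\xi>0$ exactly when $r\ge2$. For $r\ge1$ and $w\sim\mathcal N(0,A)$,
\[
\log\xi\le\zeta:=\log\frac{|A^{1/2}Y|}{|A^{1/2}X|}=\E_w\log\frac{|w\cdot Y|}{|w\cdot X|}.
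\]
The last logarithm is jointly integrable on $\{r\ge1\}$, because $A$ is positive definite. Fix $w$ with no zero entry.

We represent the logarithm by an integral, as Ref.~\cite{Kogler} does for the length of a signal. For $x,y\neq0$,
\[
\int_0^T(\cos tx-\cos ty)\frac{dt}t=\int_{T|x|}^{T|y|}(1-\cos t)\frac{dt}t .
\]
This tends to $\log|y/x|$ as $T\to\infty$, and its modulus is at most $2\big|\log|y/x|\big|$. The left side vanishes for $x=y=0$. By dominated convergence,
\[
\E\Big[\log\frac{|w\cdot Y|}{|w\cdot X|};\,r\ge1\Big]\le\int_0^\infty\Big(\prod_i|\Phi(w_it)|-\prod_i\Psi(w_it)\Big)\frac{dt}t .
\]
Replace the factors $|\Phi(w_it)|$ by $\Psi(\sqrt a\,w_it)$, one at a time. The product of the other factors is always non-negative and non-increasing in $t$. By Lemma~\ref{lem:onedim}, no replacement decreases the integral. After all $N$ replacements it is a Frullani integral, equal to $(1-2^{-N})\lambda_1$. Hence $\E[\zeta;r\ge1]\le\lambda_1$.

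If node $i$ is the only active node, then $\zeta=\log|g_i'|-\log|g_i|$, which has conditional mean zero. So $\E[\zeta;r\ge2]\le\lambda_1$ as well. For $N\ge16$,
\[
\lambda\le\frac{\lambda_1}{1-(N+1)2^{-N}}<0.2113<\log1.236 .
\]
This proves Theorem~\ref{thm:single}(a).

\subsection{The covariance with decreasing scales}

Let $h(t)=g\cos t+g'\sin t$ on the circle. At each $t$, the angular speed of $A^{1/2}\phi(h(t))$ has the law of $\xi$. Its angular length therefore has mean $2\pi\rho$.

Almost surely each $h_i$ has two zeros, and all these zeros are distinct. At a zero of $h_i$, the other nodes have independent uniform signs. Call the zero \emph{good} if another node is active there and the smallest such index $j$ exceeds $i$ by an odd number. For given $i<j$, this prescribes $j-1$ signs. The expected number of good zeros is thus $2\sum_{j=2}^N\lfloor j/2\rfloor2^{1-j}$.

Fix $g$ and $g'$. Surround the good zeros by disjoint closed intervals that contain no other zeros. Let $s,s'$ be the values of $\phi(h)$ at the ends of one interval. Their first non-zero entries have indices $i$ and $j$, of opposite parity. For small $\epsilon$, the numbers $w\cdot s$ and $w\cdot s'$ therefore have opposite signs, and their moduli are at least a constant times $\epsilon^N$. Hence
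\[
\frac{s^\top As'}{\sqrt{(s^\top As)(s'^\top As')}}\to-1\qquad\text{as }\epsilon\to0 .
\]
Node $j$ is active throughout the interval, so the path avoids the origin. Its angular length on the interval is then at least $\pi-o(1)$. Summing over good zeros and applying Fatou's lemma gives the bound of Theorem~\ref{thm:single}(b). The infinite sum is $3\sum_{q\ge1}q4^{-q}=4/3$.

\section{Derivation of the lower bound for step and spike initialization}
\label{app:lower}

The probability bound in Theorem~\ref{thm:lower} is vacuous unless $n>d$, so assume this. Constants $C$ depend only on $d$. Let $Ts$ be the vector with the $n$ entries $(j/n)f_j(s)$ followed by the entries of $s/\sqrt N$. Then $T^\top T=A$, so $T$ can replace $A^{1/2}$ in Equation~\ref{eq:xid}. We generate $X$ from the variables $y_j,z_j$, and $Y$ from independent copies $y_j',z_j'$.

\subsection{Length of the signal}

For $m=2$ we have $|f_j(X)|\le2|z_j|$. For $m=3$ we have $f_j(X)=\phi(|z_j|-|y_j|/\epsilon_j)$, so
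\[
\E f_j(X)^2\le\E\Big[z_j^2\cdot\frac{2\epsilon_j|z_j|}{\sqrt{2\pi}}\Big]=\frac{4\epsilon_j}\pi\le\frac{2n}{j^2}.
\]
In both cases $\E|X|^2\le N$. Equation~\ref{eq:scheme} then gives
\begin{equation}\label{eq:length}
\E|TX|^2\le5n^{3-m}.
\end{equation}

\subsection{Steep groups}

Call group $j$ \emph{steep} if $j\ge\sqrt n$ and $|y_j|<\epsilon_j|z_j|$. For $j\ge\sqrt n$ these events are independent, with probabilities $\frac2\pi\arctan\epsilon_j\ge n/(2j^2)$. Let $J$ be the $(d+1)$th largest index of a steep group, with $J=0$ if there are at most $d$ of them.

For $1\le u\le\sqrt n$, let $n_u$ count the steep groups with $j\ge n/u$. Then
\[
\E n_u\ge\frac n2\Big(\frac1{\lceil n/u\rceil}-\frac1{n+1}\Big)\ge\frac u4-\frac12,
\]
and therefore
\[
\Prob(J<n/u)=\Prob(n_u\le d)\le2^d\,\E2^{-n_u}\le2^de^{-\E n_u/2}\le2^{d+1}e^{-u/8}.
\]
Since $n/J\le\sqrt n$ whenever $J>0$, we obtain
\begin{equation}\label{eq:J}
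\Prob(J=0)\le2^{d+1}e^{-\sqrt n/8},\qquad\E[(n/J)^3;J>0]\le C .
\end{equation}

\subsection{Expansion in one layer}

Condition on the pre-activations that generate $X$, and suppose $J>0$. In a steep group exactly one of the first two nodes is active. The coefficient of $y_j'$ in $f_j(Y)$ is then $\pm1/\epsilon_j$, for both values of $m$. Consider the $d+1$ entries of $TY$ that belong to the steep groups with $j\ge J$. They are independent zero-mean Gaussians with standard deviations at least $j^3/n^2\ge J^3/n^2$.

Write $\xi_d=|TX|^{-d}\prod_{i=1}^d\tau_i$, where $\tau_i$ is the distance from $TY^i$ to the span of $TX,TY^1,\dots,TY^{i-1}$. This span has dimension at most $d$, so some unit vector $e$ supported on our $d+1$ entries is orthogonal to it. Given the earlier vectors, $\tau_i\ge|e\cdot TY^i|$, and $e\cdot TY^i$ is a zero-mean Gaussian with standard deviation at least $J^3/n^2$.

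Put $p=1/(2d)$. A standard Gaussian $\gamma$ has $\E|\gamma|^{-p}<\infty$. Integrating over $Y^d,\dots,Y^1$ in turn gives
\begin{equation}\label{eq:neg}
\E[\xi_d^{-p};J>0]\le C\,n^{-1/2}\,\E\big[|TX|^{1/2}(n/J)^{3/2};J>0\big]\le C\,n^{-(m-1)/4}.
\end{equation}
The last step uses the Cauchy--Schwarz inequality with Equations~\ref{eq:length} and \ref{eq:J}.

\subsection{Expansion in all layers}

Put $\Gamma=c\,n^{d(m-1)/2}$ with $c=(\delta/C)^{2d}$, where $C$ is the last constant in Equation~\ref{eq:neg}. Then $\E[(\Gamma/\xi_d)^p;J>0]\le\delta$. We apply Markov's inequality to a product of $L$ independent copies, and a union bound to the events $J=0$. By Appendix~\ref{app:map}, every interior point $x$ satisfies
\[
\Prob\big(\omega_L(x)<\Gamma^L\omega_0(x)\big)\le\eta:=\delta^L+2^{d+1}Le^{-\sqrt n/8}.
\]
The measure $\omega_0\,dx$ on $\Delta$ has mass $\theta$, and the points with $\omega_L<\Gamma^L\omega_0$ have expected mass at most $\eta\theta$. With probability at least $1-2\eta$, their mass is at most $\theta/2$. In that case $\ell_L\ge\theta\Gamma^L/2$, and Equation~\ref{eq:vol} gives $R_L\ge\theta\Gamma^L/|S^d|$.

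Finally, take $d=L=1$ and $\delta=1/4$. For large $n$ we get $\Prob(\xi\ge\Gamma)\ge1/2$, and so $\rho\ge\Gamma/2$. This proves Theorem~\ref{thm:lower}.

\section{Code for step and spike initialization}
\label{app:code}

The function returns $W^l$ for $l\ge2$, before the optional rescaling of $A$.

\begin{verbatim}
import numpy as np

def step_or_spike(N, m):              # m = 2 (step) or m = 3 (spike)
    n = N // m
    C, T = np.eye(N), np.zeros((n, N))
    diff = np.array([1, -1] if m == 2 else [1, 1, -2])
    for j in range(1, n + 1):
        e, i = min(1, n / j**2), m * (j - 1)
        block = np.array([[1, e, 0], [1, -e, 0], [1, 0, 0]])
        C[i:i+m, i:i+m] = block[:m, :m]
        T[j-1, i:i+m] = diff * j / (n * e)
    T = np.vstack([T, np.eye(N) / np.sqrt(N)])
    return C @ np.random.randn(N, n + N) @ T   # B = C C^T, A = T^T T
\end{verbatim}

\end{document}
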